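# A LOG-SQUARED SMOOTHNESS THRESHOLD FOR SELECTING FINITELY MANY CLUSTERS FROM CIRCULAR DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* The information criterion for circular clustering (ICCC) adds the penalty $2n\log K$ to the Langevin deviance of a spherical $K$-means fit. We ask whether this penalty keeps the selected number of clusters bounded as the sample grows. For positive continuous densities there is a smoothness threshold. Suppose that the log-density has modulus of continuity at most $\eta/\log^2(1/t)$ for small $t$, where $\eta$ is an absolute constant, and that the search is over $K\le K_n=o(n)$. Then, almost surely, the selected number eventually lies in a fixed finite set. The global Gap criterion with its large-sample uniform reference has the same property if the density is not uniform. The order of the condition is sharp: both criteria diverge for an explicit positive density with modulus $O(1/\log^2(1/t))$. The main step is to show that, for every nonuniform density satisfying the condition, the optimal quantization error falls strictly below its Panter-Dite approximation for infinitely many $K$. On an interval this statement fails even for an analytic density.

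*Key words and phrases:* Circular statistics, Gap statistic, information criterion, Langevin distribution, modulus of continuity, optimal quantization.

## 1. Introduction

Standardized gene expression trajectories often concentrate near a circle, where it is natural to group them by spherical $K$-means. This method maximizes a classification likelihood built from Langevin distributions (Banerjee et al. (2005)). In a study of influenza infection, Qiu, Wu, and Wu (2015) found that AIC and BIC kept asking for more clusters. They showed that, for uniform data, the maximized log-likelihood grows like $n\log K$, and they subtracted this amount to obtain ICCC. Their criterion is optimized globally in $K$, in contrast with the stepwise Gap rule of Tibshirani, Walther, and Hastie (2001).

A penalty calibrated at the uniform distribution need not suffice elsewhere, and this one has no slack. For every positive continuous density, the population version of ICCC converges to a finite limit as $K\to\infty$. Multiplying the penalty by any constant below one would therefore make the selected number diverge. For ICCC itself, the outcome depends on whether the criterion ever goes below its own limit. Does it always do so?

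The limit comes from high-resolution quantization theory. The least mean squared error with $K$ centers satisfies $D_K\sim Q/K^2$ (Panter and Dite (1951); Zador (1982); Bucklew and Wise (1982)), and our question concerns the sign of $K^2D_K-Q$. The closest work known to us treats special densities. Roe (1964) and Fort and Pagès (2002) studied the asymptotic positions of optimal quantizers on the line. Luschgy and Pagès (2004) compared $\sup_KK^2D_K$ with $Q$ for the normal distribution. Rosenblatt and Roychowdhury (2018) computed optimal planar centers for the uniform distribution on a circle. On the statistical side, Tibshirani, Walther, and Hastie (2001) proved that $K^2D_K\ge D_1$ for log-concave densities on the line, and Sugar and James (2003) based a selection rule on distortion asymptotics. These results do not give the sign of the remainder for a general density on the circle.

We show that the remainder is negative infinitely often for every nonuniform positive density satisfying a condition much weaker than Hölder continuity. No shape constraint is needed. We deduce that ICCC stops, and we show that the order of the condition cannot be relaxed. Section 2 defines the criteria and states the positive results. Section 3 gives examples, including a density on which the criteria diverge, and Section 4 discusses the scope of the results. All proofs are in the Supplementary Materials that follow the references.

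## 2. Methods

### 2.1. The criteria and their population versions

Identify $S^1$ with $\mathbb R/2\pi\mathbb Z$, and let $d(\theta,\boldsymbol\mu)$ be the arc distance from $\theta$ to a set $\boldsymbol\mu$ of centers. For a distribution $P$, put

$$
V_K(P)=\min_{|\boldsymbol\mu|\le K}\int\{1-\cos d(\theta,\boldsymbol\mu)\}\,dP,\qquad
D_K(P)=\min_{|\boldsymbol\mu|\le K}\int d(\theta,\boldsymbol\mu)^2\,dP .
$$

Let $P_n$ be the empirical distribution of an i.i.d. sample from $P$. Spherical $K$-means, solved exactly, attains $V_K(P_n)$. Maximizing the likelihood over the common concentration $\kappa$ gives $\mathrm{ICCC}(K)=n\,\mathcal I_K(P_n)$, where

$$
\mathcal I_K(P)=\Psi(V_K(P))+2\log K,\qquad
\Psi(t)=2\inf_{\kappa\ge0}\big[\kappa t+\log\{2\pi e^{-\kappa}I_0(\kappa)\}\big],
\tag{2.1}
$$

and $I_0$ is the modified Bessel function. We also consider the negative of the Gap statistic with its large-sample reference value,

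$$
\mathcal G_K(P)=\log V_K(P)-\log V_K(U),\qquad V_K(U)=1-\frac K\pi\sin\frac\pi K,
\tag{2.2}
$$

where $U$ is the uniform distribution. We write $\mathcal M$ for either $\mathcal I$ or $\mathcal G$. Given $K_n\to\infty$, the selected number $\hat K_n$ is any minimizer of $\mathcal M_K(P_n)$ over $1\le K\le K_n$.

Throughout, $P$ has a positive continuous density $f$. Define

$$
Q=\frac1{12}\Big(\int f^{1/3}\Big)^3,\qquad R_K=\frac{K^2D_K(P)}{Q}.
$$

The Panter-Dite formula states that $R_K\to1$ (Graf and Luschgy (2000, Theorem 6.2)). It carries over from an interval to the circle because cutting the circle costs at most two extra centers. It follows that $\mathcal M_K(P)\to\mathcal M_\infty$, where

$$
\mathcal I_\infty=\log(2\pi eQ),\qquad \mathcal G_\infty=\log(3Q/\pi^2);
$$

see (S1.4).

### 2.2. A smoothness condition under which the criteria stop

We measure roughness by

$$
\lambda(f)=\limsup_{t\downarrow0}\ \log^2(1/t)\sup_{|\theta-\theta'|\le t}|\log f(\theta)-\log f(\theta')|.
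$$

Every positive Hölder continuous density has $\lambda(f)=0$. Let $H^1$ be the space of absolutely continuous periodic functions with square-integrable derivative, and set

$$
J(f)=\frac1{90}\int f^{1/3}\int\frac{(f')^2}{f^{7/3}}\quad\text{if }f\in H^1,\qquad J(f)=\infty\quad\text{otherwise}.
$$

Thus $J(f)>0$ unless $f$ is uniform.

**Theorem 1.** *There is an absolute constant $\eta>0$ such that every positive continuous density on $S^1$ with $\lambda(f)\le\eta$ satisfies*

$$
\liminf_{K\to\infty}K^2(R_K-1)\le-J(f).
\tag{2.3}
$$

*In particular, $R_K<1$ for infinitely many $K$ unless $f$ is uniform. If $f\in C^2$, then $K^2(R_K-1)\to-J(f)$.*

For smooth $f$ this comes from a Taylor expansion of a classical kind. The substance of the theorem is the rough case, in which oscillations shorter than a cell increase the error and must be compensated.

**Theorem 2.** *Let $f$ be positive and continuous with $\lambda(f)\le\eta$. Let $\mathcal M=\mathcal I$, or let $\mathcal M=\mathcal G$ and assume that $f$ is not uniform. Then the set $\mathcal K$ of minimizers of $\mathcal M_K(P)$ over all $K\ge1$ is nonempty and finite. If $K_n\to\infty$ and $K_n=o(n)$, then almost surely $\hat K_n\in\mathcal K$ for all large $n$.*

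The assertion for ICCC needs more than Theorem 1, because the Langevin normalizing constant contributes a term of order $K^{-2}$ with the unfavorable sign. We show that whenever this term could outweigh $J(f)$, the value at $K=1$ is already below the limit. The two theorems are proved in Sections S2 and S3.

## 3. Examples

### 3.1. Smooth models

Finite Langevin mixtures, wrapped normal densities, and projected normal densities are positive and smooth, so the results apply whether or not the fitted model is correct. Qiu, Wu, and Wu (2015) observed that the global Gap criterion selects many clusters from uniform data. Among densities with $\lambda(f)\le\eta$, Theorem 2 shows that the uniform is the only one on which (2.2) can diverge with $K_n=o(n)$.

### 3.2. A density on which both criteria diverge

For $A,B>0$ and $0<x\le1$, define

$$
b(x)=B\sin^2\pi x,\qquad \Theta(x)=\int_x^1e^{A/s}\,ds,\qquad
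w(x)=\frac{\exp\{b(x)\sin\Theta(x)\}}{I_0(b(x))}.
\tag{3.1}
$$

Set $w(0)=1$, extend $w$ with period one, and let $f_A(\theta)\propto w(\theta/2\pi)$. This is a positive continuous density. It repeats a Langevin profile with increasing speed and decreasing amplitude as $x\downarrow0$.

**Theorem 3.** *There are constants $B,A_0,c,C>0$ such that $\lambda(f_A)\le CA^2$ for all $A>0$, and the following hold for $A\ge A_0$.*

(i) *$R_K>1$ for every $K\ge1$, and $R_K-1\ge c(\log K)^{-5}$ for all large $K$.*

(ii) *For both criteria, $\mathcal M_K(P)>\mathcal M_\infty$ for every $K\ge1$.*

(iii) *For both criteria and every $K_n\to\infty$, $\hat K_n\to\infty$ almost surely.*

The proof is in Section S4. For small $A$, the same family satisfies the hypothesis of Theorem 2. Hence $\lambda(f)\le\eta$ cannot be weakened to $\lambda(f)<\infty$ in (2.3) or in Theorem 2.

Here is a heuristic explanation of the exponent. An oscillation of amplitude $\varepsilon$ raises $R_K$ by order $\varepsilon^2$ while $K$ is far below its frequency. When $K$ is within relative distance $\sqrt\varepsilon$ of that frequency, the centers can align with its peaks, which lowers $R_K$ by order $\varepsilon$. Integrated over $\log K$, the saving is $\varepsilon^{3/2}$. The two effects balance when the logarithm of the frequency is of order $\varepsilon^{-1/2}$.

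### 3.3. Comparison with an interval

The proof of Theorem 1 averages over rotations of a partition, and this cannot be done on an interval. The conclusion fails there as well. Remark S1 gives a positive real-analytic density on a compact interval for which $K^2(R_K-1)\to1/24$.

## 4. Discussion

Among positive densities, the ICCC penalty suffices under a very mild condition, but continuity alone is not enough. Theorem 2 identifies the eventual selection as a minimizer of the population criterion. It does not say that this minimizer equals the number of components of an underlying mixture. We have determined the order of the critical modulus, but not the best value of $\eta$. We have not treated densities with zeros, local optima of the clustering algorithm, or higher-dimensional spheres.

Several devices in the proofs come from elsewhere. The change of variables is Bennett's (1948) companding, and averaging over shifts is a form of dithering (Gray and Neuhoff (1998)). Cell boundaries behave like the elastic chains of Aubry and Le Daeron (1983). Our deformation of the boundaries is modeled on the weak pinning argument of Fukuyama and Lee (1978), and the square-root width of a resonance is familiar from Chirikov (1979). Adding a telescoping term to bound the energy of a chain from below is the idea behind the effective potentials of Chou and Griffiths (1986).

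## References

Aubry, S. and Le Daeron, P. Y. (1983). The discrete Frenkel-Kontorova model and its extensions I. *Physica D* **8**, 381-422.

Banerjee, A., Dhillon, I., Ghosh, J. and Sra, S. (2005). Clustering on the unit hypersphere using von Mises-Fisher distributions. *J. Mach. Learn. Res.* **6**, 1345-1382.

Bennett, W. R. (1948). Spectra of quantized signals. *Bell System Tech. J.* **27**, 446-472.

Bucklew, J. A. and Wise, G. L. (1982). Multidimensional asymptotic quantization theory with $r$th power distortion measures. *IEEE Trans. Inform. Theory* **28**, 239-247.

Chirikov, B. V. (1979). A universal instability of many-dimensional oscillator systems. *Phys. Rep.* **52**, 263-379.

Chou, W. and Griffiths, R. B. (1986). Ground states of one-dimensional systems using effective potentials. *Phys. Rev. B* **34**, 6219-6234.

Fort, J.-C. and Pagès, G. (2002). Asymptotics of optimal quantizers for some scalar distributions. *J. Comput. Appl. Math.* **146**, 253-275.

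Fukuyama, H. and Lee, P. A. (1978). Dynamics of the charge-density wave I. *Phys. Rev. B* **17**, 535-541.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions.* Springer.

Gray, R. M. and Neuhoff, D. L. (1998). Quantization. *IEEE Trans. Inform. Theory* **44**, 2325-2383.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

Luschgy, H. and Pagès, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes. *Ann. Probab.* **32**, 1574-1599.

Panter, P. F. and Dite, W. (1951). Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* **39**, 44-48.

Qiu, X., Wu, S. and Wu, H. (2015). A new information criterion based on Langevin mixture distribution for clustering circular data with application to time course genomic data. *Statist. Sinica* **25**, 1459-1476.

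Roe, G. M. (1964). Quantizing for minimum distortion. *IEEE Trans. Inform. Theory* **10**, 384-385.

Rosenblatt, J. and Roychowdhury, M. K. (2018). Uniform distributions on curves and quantization. arXiv:1809.08364.

Sugar, C. A. and James, G. M. (2003). Finding the number of clusters in a dataset: an information-theoretic approach. *J. Amer. Statist. Assoc.* **98**, 750-763.

Tibshirani, R., Walther, G. and Hastie, T. (2001). Estimating the number of clusters in a data set via the gap statistic. *J. Roy. Statist. Soc. Ser. B* **63**, 411-423.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264-280.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* **28**, 139-149.

---

# Supplementary Materials

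## S1. Preliminary Estimates

**Lemma S1.** *Let $M=4\pi(\max f/\min f)^{1/3}$. For each $K$, some set attaining $D_K(P)$ has $\sup_\theta d(\theta,\boldsymbol\mu)\le M/K$. Moreover, every set of at most $K$ centers satisfies*

$$
\int\min\{d(\theta,\boldsymbol\mu),M/K\}^2\,dP\ge D_K(P).
\tag{S1.1}
$$

*Proof.* We may assume $M/K<\pi$. Choose $K$ centers, with repetitions allowed, that minimize the left side of (S1.1). The two gaps adjacent to some center have total length at most $4\pi/K$. Deleting that center raises the integral by at most $(\max f)(4\pi/K)^3/12$.

Suppose that $d(\theta_0,\boldsymbol\mu)>M/K$, and reinsert the center at $\theta_0$. On the arc of radius $M/(4K)$ about $\theta_0$, the integrand falls by at least $M^2/(2K^2)$. The integral therefore falls by at least $(\min f)M^3/(4K^3)$, which exceeds the cost of deletion. This contradicts minimality. So the truncation is inactive at the minimizer, and both assertions follow. ∎

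The function $\Psi$ is nondecreasing and continuous on $(0,1]$, and $\Psi\le2\log2\pi$. As $t\downarrow0$, the optimal $\kappa$ in (2.1) is asymptotic to $1/(2t)$. The expansion $\log\{2\pi e^{-\kappa}I_0(\kappa)\}=\frac12\log(2\pi/\kappa)+1/(8\kappa)+O(\kappa^{-2})$ gives the first of the formulas

$$
\Psi(t)=\log(4\pi et)+\frac t2+O(t^2),\qquad
\log V_K(U)=\log\frac{\pi^2}{6K^2}-\frac{\pi^2}{20K^2}+O(K^{-4}).
\tag{S1.2}
$$

The second follows from (2.2). Since $x^2/2-x^4/24\le1-\cos x\le x^2/2$, Lemma S1 yields, for $K\ge M$,

$$
\frac{D_K}2\Big(1-\frac{M^2}{12K^2}\Big)\le\inf_{|\boldsymbol\mu|\le K}\int\big[1-\cos\min\{d(\theta,\boldsymbol\mu),M/K\}\big]dP\le V_K(P)\le\frac{D_K}2.
\tag{S1.3}
$$

As $D_K\le\pi^2/K^2$, we obtain for both criteria

$$
\mathcal M_K(P)-\mathcal M_\infty=\log R_K+O(K^{-2}),\qquad K\ge M,
\tag{S1.4}
$$

where the implied constant depends only on an upper bound for $M$.

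The integrands defining $V_K$ and $D_K$ are uniformly Lipschitz, so both quantities are weakly continuous in $P$. In particular, almost surely,

$$
\mathcal M_K(P_n)\to\mathcal M_K(P)\quad\text{for each fixed }K.
\tag{S1.5}
$$

## S2. Proof of Theorem 1

In Sections S2.1-S2.3, the positive constants $c,C$ are absolute and may change from line to line.

### S2.1. Averaging over rotations

Put $Z=\int f^{1/3}$, and let $\theta=\varphi(y)$ be the inverse of $y=Z^{-1}\int_0^\theta f^{1/3}$. Write $\varphi'=e^v$. Then $v=\log Z-\frac13\log f\circ\varphi$ has period one, and

$$
f\,d\theta=12Q\,e^{-2v}dy,\qquad \int_0^1e^v=2\pi,\qquad \int_0^1(v')^2=10J(f).
\tag{S2.1}
$$

Here $v\in H^1$ if and only if $f\in H^1$. Let $\omega_K$ be the modulus of continuity of $v$ at $1/K$. Since $\varphi$ is Lipschitz,

$$
\limsup_{K\to\infty}\omega_K\log^2K\le\lambda(f)/3.
\tag{S2.2}
$$

Fix $K$, and put $u(s)=v(s/K)$. Let $\langle\cdot\rangle$ denote the average over a period of length $K$, and let $\phi$ be a primitive of $e^u$. For an interval $I$, define

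$$
W(I)=12\min_\mu\int_I\{\phi(s)-\mu\}^2e^{-2u(s)}ds .
$$

Adding a constant to $u$ does not change $W$. Voronoi cells are arcs, so (S2.1) gives

$$
R_K=\min\frac1K\sum_IW(I),
\tag{S2.3}
$$

where the minimum is over partitions of one period, with any starting point, into $K$ intervals.

**Lemma S2.** *Let $I$ have length $\ell$ and midpoint $\bar s$. For $|z|\le1/2$, let $q(z)$ be $u(\bar s+\ell z)$ minus the mean of $u$ on $I$. If $\|q\|_\infty\le1$, then*

$$
\ell^{-3}W(I)=1-36\int z^2q(z)\,dz+\mathcal B(q)+O(\|q\|_\infty\|q\|_2^2).
$$

*Here $\mathcal B$ is a fixed bounded quadratic form on $L^2[-1/2,1/2]$, and its value at $q(z)=z$ is $-1/10$.*

*Proof.* With $\phi_q(z)=\int_0^ze^q$, the left side is

$$
12\Big\{\int\phi_q^2e^{-2q}-\Big(\int\phi_qe^{-2q}\Big)^2\Big/\int e^{-2q}\Big\}.
$$

Expand the exponentials to second order. The quadratic terms are bounded by $C\|q\|_2^2$, and the remainder by $C\|q\|_3^3$, by Hölder's inequality. The linear term is $12\int\{2z\int_0^zq-2z^2q(z)\}dz$. Integration by parts and $\int q=0$ turn it into $-36\int z^2q$. For $q(z)=sz$, direct integration gives $12s^{-2}\{1-(2/s)\tanh(s/2)\}=1-s^2/10+O(s^4)$. ∎

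Let $\hat v_k$ be the Fourier coefficients of $v$, and define

$$
S_K=\sum_k\min(1,k^2/K^2)|\hat v_k|^2,\qquad \rho(s)=\int_{-2}^2\{u(s+x)-u(s)\}^2dx .
$$

Parseval's identity gives

$$
cS_K\le\langle\rho\rangle\le CS_K,\qquad\text{and hence}\qquad S_K\le C\omega_K^2.
\tag{S2.4}
$$

For each $t$, the intervals $[t+j,t+j+1]$, $0\le j<K$, form a partition. Thus $R_K\le F_K:=\langle W([t,t+1])\rangle$. Apply Lemma S2 and average over $t$. The linear term has mean zero, and Parseval's identity gives, when $\omega_K\le1$,

$$
F_K=1+\sum_km(k/K)|\hat v_k|^2+O(\omega_KS_K).
\tag{S2.5}
$$

Here $m(\xi)=\mathcal B(\operatorname{Re}e_\xi)+\mathcal B(\operatorname{Im}e_\xi)$, where $e_\xi$ is $e^{2\pi i\xi z}$ minus its mean on $[-1/2,1/2]$. Since $e_\xi=2\pi i\xi z+O(\xi^2)$,

$$
|m(\xi)|\le C\min(1,\xi^2),\qquad m(\xi)=-\frac{4\pi^2\xi^2}{10}+O(|\xi|^3).
\tag{S2.6}
$$

If $f\in H^1$, dominated convergence now yields

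$$
K^2(F_K-1)\to-\frac1{10}\int_0^1(v')^2=-J(f).
\tag{S2.7}
$$

This proves (2.3) for $f\in H^1$.

### S2.2. Deforming the partition

For rough densities, the high frequencies in (S2.5) can make $F_K$ exceed one. The next lemma obtains a saving from the frequencies near $K$.

**Lemma S3.** *There is an absolute $c_0>0$ such that, for $0<\tau\le c_0$ and every positive $\omega\in[\omega_K,c_0]$,*

$$
R_K\le F_K+C\tau S_K-\frac{c\tau}{\omega}\sum_{||k|-K|\le\sqrt\omega K}|\hat v_k|^2 .
$$

*Proof.* Put $\delta=\sqrt\omega$. Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

$$
\chi(\xi)=(1-\cos\pi\xi)\,\beta\Big(\frac{|\xi|-1}\delta\Big),\qquad \mathcal E=\sum_k\chi(k/K)|\hat v_k|^2,
$$

and the real-valued displacement

$$
a(t)=\frac\tau\omega\sum_ki\,\operatorname{sgn}(k)\,\chi(k/K)\,\hat v_k\,e^{2\pi ikt/K}.
$$

Let $\check\beta$ be the inverse Fourier transform of $\beta$. Then $a$ is $\tau/\omega$ times the convolution of

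$$
u(t)-\tfrac12\{u(t+\tfrac12)+u(t-\tfrac12)\}\qquad\text{with}\qquad-2\delta\check\beta(\delta t)\sin2\pi t .
$$

The first function is bounded by $\omega$. The second and its derivative have $L^1(\mathbb R)$ norms at most $C$. Write $\Delta a(t)=a(t+1)-a(t)$, and note that $|e^{2\pi i\xi}-1|\le4\pi\delta$ on the support of $\chi$. We obtain

$$
\|a\|_\infty+\|a'\|_\infty\le C\tau,\qquad
\omega\langle a^2\rangle+\langle(\Delta a)^2\rangle\le C\tau^2\mathcal E/\omega .
\tag{S2.8}
$$

For small $c_0$ we have $|a|\le1/4$ and $|a'|\le1/2$. For $0\le\sigma\le1$, put

$$
\Phi_\sigma(t)=t+\sigma a(t),\qquad F(\sigma)=\big\langle W([\Phi_\sigma(t),\Phi_\sigma(t+1)])\big\rangle .
$$

Then $F(0)=F_K$, and $R_K\le F(1)$ by (S2.3). It remains to bound $F'(\sigma)$.

The cells adjacent to $s=\Phi_\sigma(t)$ have lengths $\ell_+=1+\sigma\Delta a(t)$ and $\ell_-=1+\sigma\Delta a(t-1)$. Let $r_\pm$ be $e^{-u(s)}$ times the distance from $\phi(s)$ to the optimal $\mu$ of the corresponding cell. Differentiating $W$ in its endpoints gives

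$$
F'(\sigma)=12\langle a\,(r_-^2-r_+^2)\rangle .
$$

With $g_\pm(z)=u(s\pm\ell_\pm z)-u(s)$,

$$
\frac{r_\pm}{\ell_\pm}=\frac{\int_0^1\big(\int_0^ze^{g_\pm}\big)e^{-2g_\pm(z)}dz}{\int_0^1e^{-2g_\pm}}
=\frac12+\int_0^1(2-3z)g_\pm(z)\,dz+O(\rho(s)).
$$

Put $a^*(t)=|a(t-1)|+|a(t)|+|a(t+1)|$. Then

$$
\ell_\pm^2\int_0^1(2-3z)g_\pm(z)\,dz=\int_0^1(2-3z)\{u(t\pm z)-u(s)\}\,dz+O(\omega a^*(t)).
$$

Indeed, the two integrals test $u-u(s)$ against kernels at $L^1$ distance $O(a^*(t))$, and $|u-u(s)|\le2\omega$ on their supports. The terms in $u(s)$ cancel when the two signs are subtracted. Hence

$$
12(r_-^2-r_+^2)=3(\ell_-^2-\ell_+^2)+\mathcal Hu(t)+O\big(\omega a^*(t)+\rho(\Phi_\sigma(t))\big),
$$

where $\mathcal Hu(t)=12\int_0^1(2-3z)\{u(t-z)-u(t+z)\}dz$.

We multiply by $a$ and average each term. First, since $\langle\Delta a\rangle=0$,

$$
\langle a(\ell_-^2-\ell_+^2)\rangle=\langle\ell_+^2\Delta a\rangle=O(\langle(\Delta a)^2\rangle).
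$$

Second, $\mathcal H$ has the Fourier multiplier $-24i\int_0^1(2-3z)\sin(2\pi\xi z)\,dz$. This integral is odd and continuous in $\xi$, and equals $3/(2\pi)$ at $\xi=1$. For small $c_0$, therefore, $\langle a\,\mathcal Hu\rangle\le-c\tau\mathcal E/\omega$.

Third, $\omega\langle|a|a^*\rangle\le3\omega\langle a^2\rangle$. Finally, $\Phi_\sigma'\ge1/2$ and (S2.4) give $\langle|a|\,\rho\circ\Phi_\sigma\rangle\le C\tau S_K$.

Combining these estimates with (S2.8), we find

$$
F'(\sigma)\le(-c\tau+C\tau^2)\mathcal E/\omega+C\tau S_K .
$$

Reduce $c_0$ if necessary and integrate over $\sigma$. The lemma follows because $\chi(\xi)\ge1$ when $||\xi|-1|\le\delta$. ∎

### S2.3. The rough case

By (S2.6), there is an absolute integer $r\ge2$ such that $m(\xi)\le-2\xi^2$ for $|\xi|\le1/r$. Fix a sufficiently small absolute $\tau$, and write $T(N)=\sum_{|k|>N}|\hat v_k|^2$. Lemma S3 and (S2.5) give, for all positive $\omega\in[\omega_K,c]$,

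$$
R_K-1\le CT(K/r)-\frac1{K^2}\sum_{|k|\le K/r}k^2|\hat v_k|^2-\frac c\omega\sum_{||k|-K|\le\sqrt\omega K}|\hat v_k|^2 .
\tag{S2.9}
$$

Let $f\notin H^1$ and $\lambda(f)\le\eta$. Suppose, contrary to (2.3), that $K^2(R_K-1)$ is bounded below. Since $\sum k^2|\hat v_k|^2=\infty$, for all large $K$ we get

$$
\frac1{K^2}+\frac c\omega\sum_{||k|-K|\le\sqrt\omega K}|\hat v_k|^2\le CT(K/r).
\tag{S2.10}
$$

Put $t_j=T(r^j)$. Taking $K=r^{j+1}$ shows that $t_j\ge cr^{-2j}$ for large $j$.

Next, sum (S2.10) over $r^j\le K\le r^{j+1}$ with the common value $\omega=\eta/j^2$. This value is admissible for large $j$ by (S2.2), since $3\log^2r>1$. Each $k$ with $r^j<|k|\le r^{j+1}$ is counted at least $\sqrt\omega\,r^j$ times. Hence there is an absolute $C_1$ such that

$$
t_j-t_{j+1}\le\frac{C_1\sqrt\eta}{j}\,t_{j-1}\qquad\text{for all large }j.
\tag{S2.11}
$$

Choose $\eta=(C_1r^3)^{-2}$. Because $t_j\ge cr^{-2j}$, there are arbitrarily large $j$ with $t_{j-1}\le r^3t_j$. For such a $j$, (S2.11) gives $t_{j+1}\ge(1-1/j)t_j$. In particular $t_j\le r^3t_{j+1}$, so the argument can be repeated at $j+1$. By induction, $\liminf_j jt_j>0$.

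On the other hand, (S2.4) and (S2.2) give $t_j\le S_{r^j}\le C\omega_{r^j}^2=O(j^{-4})$. This contradiction completes the proof of (2.3).

### S2.4. The limit for twice differentiable densities

Let $f\in C^2$, so that $v\in C^2$. Constants may now depend on $f$. By Lemma S1, some optimal partition in (S2.3) has cell lengths $\ell\le C$. For a cell with midpoint $Ky$, Lemma S2 and Taylor's formula give

$$
W(I)=\ell^3-\frac{\ell^5}{10K^2}\{v''(y)+v'(y)^2\}+o(\ell/K^2),
\tag{S2.12}
$$

uniformly over the cells. Since there are $K$ cells of total length $K$, we have $\sum(\ell^3-1)=\sum(\ell-1)^2(\ell+2)$. Replacing $\ell^5$ by $\ell$ in (S2.12) costs at most $C|\ell-1|/K^2$, and $(\ell-1)^2-C|\ell-1|/K^2\ge-C^2/K^4$. Passing to the limit in a Riemann sum gives

$$
\liminf_{K\to\infty}K^2(R_K-1)\ge-\frac1{10}\int_0^1\{v''+(v')^2\}=-J(f).
\tag{S2.13}
$$

Together with (S2.7), this proves Theorem 1. ∎

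**Remark S1.** On a compact interval, the proof of Lemma S1 works with a larger $M$. The inequality in (S2.13) then holds as before, and (S2.12) applied to unit cells gives a matching upper bound. Thus $K^2(R_K-1)\to-\frac1{10}\int_0^1\{v''+(v')^2\}$, but $\int v''$ need no longer vanish. Take $\varphi(y)=\int_0^ye^{-s^2/4}ds$ and $f(\varphi(y))\propto e^{3y^2/4}$ for $0\le y\le1$. Then $v(y)=-y^2/4$, and the limit is $1/24$.

## S3. Proof of Theorem 2

We first show that

$$
\liminf_{K\to\infty}K^2\Big\{\frac{2K^2V_K(P)}Q-1\Big\}\le-J(f)-\frac{\pi^2}{20}.
\tag{S3.1}
$$

If $J(f)=\infty$, this follows from Theorem 1 and $2V_K\le D_K$.

Otherwise, use the rotated partitions of Section S2.1, with the centroid of each cell as its center. Let $\epsilon$ be the angular difference between an observation and the center of its cell. Then $\epsilon=O(1/K)$, and the average of $E\epsilon^2$ over rotations is $QF_K/K^2$. Continuity of $v$ and (S2.1) give, uniformly over rotations,

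$$
K^4E\epsilon^4\to\frac{12Q}{80}\int_0^1e^{2v}\ge12Q\,\frac{\pi^2}{20}.
$$

Since $2V_K\le E\epsilon^2-E\epsilon^4/12+O(K^{-6})$, (S2.7) proves (S3.1).

Combining (S3.1) with (S1.2), we obtain

$$
\liminf K^2\{\mathcal G_K(P)-\mathcal G_\infty\}\le-J(f),\qquad
\liminf K^2\{\mathcal I_K(P)-\mathcal I_\infty\}\le\frac Q4-\frac{\pi^2}{20}-J(f).
\tag{S3.2}
$$

Thus $\mathcal G_K(P)<\mathcal G_\infty$ for some $K$ if $f$ is not uniform. For ICCC we distinguish two cases.

If $Q>2\pi/e$, then $\mathcal I_1(P)\le2\log2\pi<\mathcal I_\infty$.

If $Q\le2\pi/e$, we show that the last bound in (S3.2) is negative. We may assume $J(f)<\infty$. Periodicity gives $\operatorname{osc}v\le\frac12\int_0^1|v'|\le\frac12\sqrt{10J(f)}$. Hoeffding's (1963) lemma states that $\log\int_0^1e^{sv}\le s\int_0^1v+s^2(\operatorname{osc}v)^2/8$. Using it with $s=1$ and $s=-2$, together with (S2.1), we find

$$
\log\frac{\pi e}6\le\log\frac{\pi^2}{3Q}=2\log\int_0^1e^v+\log\int_0^1e^{-2v}\le\frac34(\operatorname{osc}v)^2\le\frac{15}8J(f).
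$$

So $J(f)>0.18$. Since $\pi^2/20>0.49$ and $Q/4\le\pi/(2e)<0.58$, the bound is negative.

In all cases $\inf_K\mathcal M_K(P)<\mathcal M_\infty=\lim_K\mathcal M_K(P)$. Hence $\mathcal K$ is nonempty and finite.

We turn to the sample. Let $\Delta_n$ be the supremum of $|P_n-P|$ over unions of at most $K_n$ arcs. This class picks out at most $2\sum_{i\le2K_n}\binom ni=e^{o(n)}$ subsets from $n$ points. The inequality of Vapnik and Chervonenkis (1971) gives $\Pr(\Delta_n>\varepsilon)\le8e^{o(n)-n\varepsilon^2/32}$, so $\Delta_n\to0$ almost surely.

The truncated integrand in (S1.3) takes values in $[0,M^2/(2K^2)]$, and its upper level sets are unions of at most $K$ arcs. Integrating over levels, we get

$$
2K^2V_K(P_n)\ge QR_K\Big(1-\frac{M^2}{12K^2}\Big)-M^2\Delta_n,\qquad M\le K\le K_n .
$$

Use $R_K\to1$, (S1.2), and the monotonicity of $\Psi$. For each $\varepsilon>0$ there is a $K_0$ such that, almost surely for large $n$, $\mathcal M_K(P_n)\ge\mathcal M_\infty-\varepsilon$ whenever $K_0<K\le K_n$. Choose $\varepsilon<\mathcal M_\infty-\min_K\mathcal M_K(P)$ and $K_0\ge\max\mathcal K$. Applying (S1.5) to the finitely many $K\le K_0$ completes the proof. ∎

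## S4. Proof of Theorem 3

### S4.1. Properties of the density

As $\Theta$ runs over a period with $b$ fixed, the mean of $w$ is one, and the mean of $w^{1/3}$ is $1-p(b)$, where

$$
p(b)=1-I_0(b/3)/I_0(b)^{1/3}.
$$

Jensen's inequality gives $p(b)>0$ for $b>0$. Also, $p(b)\sim b^2/18$ as $b\to0$, and $p(b)\to1$ as $b\to\infty$. Fix $B$ so large that

$$
\gamma:=\int_0^1\{1-p(b(x))\}\,dx\le1/2 .
$$

From now on, constants depend only on $B$, and not on $A$ or $K$. We have $p(b)\ge cb^2$ on $[0,B]$, and

$$
c\le w\le C,\qquad|\log w(x)|\le C\sin^2\pi x,\qquad|w'(x)|\le Ce^{A/x}\quad(0<x<1).
$$

For small $t$, two points at distance at most $t$ either both lie within $3A/\log(1/t)$ of zero modulo one, or both lie in $[2A/\log(1/t),1]$. The modulus of continuity of $\log w$ is therefore at most $CA^2/\log^2(1/t)+C\sqrt t$. Hence $\lambda(f_A)\le CA^2$.

Next, for every interval $I\subset[0,x_0]$ with $x_0\le1$,

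$$
\Big|\int_I(w-1)\Big|+\Big|\int_I\{w^{1/3}-1+p(b)\}\Big|\le Ce^{-A/x_0}.
\tag{S4.1}
$$

To see this, write either integrand as $\partial_\Theta G(b(x),\Theta(x))$, where $G$ is smooth and periodic in $\Theta$. It equals $e^{-A/x}\{b'\,\partial_bG-\frac d{dx}G(b(x),\Theta(x))\}$. Integrate by parts, using the monotonicity of $e^{-A/x}$.

### S4.2. A lower bound for all partitions with short cells

Assume $A\ge1$. In this section put $Z=\int_0^1w^{1/3}$ and $h=Z/K$. For an interval $I$, define

$$
X(I)=\frac{12}{h^2}\min_\mu\int_I(x-\mu)^2w\,dx-3\int_Iw^{1/3}dx+2h,\qquad\ell=|I|/h .
$$

By Lemma S1, some optimal partition has $\ell\le C$ for all its cells, and for this partition

$$
Z(R_K-1)=\sum_IX(I).
\tag{S4.2}
$$

If $w$ equals a constant $g^3$ on $I$, then $X(I)=h(g\ell-1)^2(g\ell+2)\ge0$. Comparison with $g^3=\min_Iw$ gives

$$
X(I)\ge-C|I|\operatorname{osc}_Iw\ge-Ch .
\tag{S4.3}
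$$

Put

$$
L=\log(1/h),\qquad H=L^6,\qquad y=\min(1,A/L),\qquad\nu(x)=he^{A/x}.
$$

Take $K$ larger than a constant, so that $L\ge1$, $\log H\le L/2$, and $y\ge1/L$. Divide $[0,1]$ into three possibly empty regions, according to whether $\nu>H$, $1/H\le\nu\le H$, or $\nu<1/H$. The dividing points are $x_1=A/(L+\log H)$ and $x_2=A/(L-\log H)$.

Split the middle region into blocks of length $Hh$, the last one possibly shorter. There are at most $1+1/(Hh)$ blocks. By (S4.3), the cells that cross zero, a dividing point, or the end of a block contribute at least $-C/H-Ch$ in total. We now treat the remaining cells.

*The region $\nu>H$.* By (S4.1) and integration by parts, $h^{-2}|\int_I(x-\mu)^2(w-1)|\le Ch/H$ for every $\mu\in I$. Hence

$$
X(I)\ge h(\ell-1)^2(\ell+2)+3\int_Ip(b)-Ch/H .
$$

This region contains $(0,y/2]$, where $p(b(x))\ge cx^4$. There are at most $C/h$ cells, so they contribute at least

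$$
cy^5-C/H-Ch .
\tag{S4.4}
$$

*The region $\nu<1/H$.* Here $\operatorname{osc}_Iw\le C/H$. By (S4.3), the contribution is at least $-C/H$.

*The middle region.* If this region is nonempty, then $A/L\le2y$. Its length is at most $Cy(\log L)/L$, and on it

$$
A/(2L)\le x\le4y,\qquad b\le Cy^2,\qquad|\Theta''|\le4L^2H/h .
$$

Fix a block and any point $s$ in it, and put $\varepsilon=b(s)$ and $\nu=\nu(s)$. Freezing $b$ and linearizing $\Theta$ at $s$ produces errors of size $O(L^2H^3h)$, which is $O(y^4)$. Thus, on the block,

$$
w(x)=1+\varepsilon\sin(\nu x/h+\vartheta)+O(y^4)
$$

for some phase $\vartheta$.

Let $I$ be a cell in the block, with midpoint $\bar x$. Replacing the optimal $\mu$ by $\bar x$ changes $X(I)$ by $O(y^4|I|)$, because $|w-1|\le Cy^2$. Also $3w^{1/3}\le3+(w-1)$. For every real $\alpha$, it follows that

$$
X(I)\ge h(\ell-1)^2(\ell+2)-h\varepsilon|\Lambda_\alpha(\ell)|+\varepsilon\alpha\int_I\sin(\nu x/h+\vartheta)\,dx-Cy^4|I|,
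$$

where

$$
\Lambda_\alpha(\ell)=\int_{-\ell/2}^{\ell/2}(12z^2-1-\alpha)\cos\nu z\,dz .
$$

We have $\Lambda_\alpha(0)=0$, and $|\Lambda_\alpha'|\le C(1+|\alpha|)$ for $\ell\le C$. Considering $\ell\le1/2$ and $\ell>1/2$ separately gives

$$
|\Lambda_\alpha(\ell)|\le C\ell\{|\Lambda_\alpha(1)|+(1+|\alpha|)|\ell-1|\}.
$$

Completing the square in $|\ell-1|$, we obtain

$$
X(I)\ge\varepsilon\alpha\int_I\sin(\nu x/h+\vartheta)\,dx-C|I|\{y^4(1+\alpha^2)+y^2|\Lambda_\alpha(1)|\}.
\tag{S4.5}
$$

We now choose $\alpha$, once for the whole block, using

$$
\Lambda_\alpha(1)=\frac{2(2-\alpha)}\nu\sin\frac\nu2+\frac{24}{\nu^2}\cos\frac\nu2-\frac{48}{\nu^3}\sin\frac\nu2 .
$$

If $\nu\ge\pi$ and $|\sin(\nu/2)|<y$, take $\alpha=2$. Then $|\Lambda_\alpha(1)|\le C/\nu^2$. Otherwise, take

$$
\alpha=2+\frac{12}\nu\cot\frac\nu2-\frac{24}{\nu^2},
$$

which makes $\Lambda_\alpha(1)=0$. This value satisfies $|\alpha|\le C\nu^2$ for $\nu<\pi$, and $|\alpha|\le C+C/|\nu\sin(\nu/2)|$ for $\nu\ge\pi$.

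In every case $\varepsilon|\alpha|\le C\nu$, and the expression in braces in (S4.5) is at most $C\{y^4+\Gamma(\nu)\}$, where

$$
\Gamma(\nu)=\frac{1(\nu\ge\pi)}{\nu^2}\min\Big\{y^2,\frac{y^4}{\sin^2(\nu/2)}\Big\}.
$$

The union of the cells inside a block is an interval. The first terms in (S4.5) therefore sum to at least $-2\varepsilon|\alpha|h/\nu\ge-Ch$ per block.

In each block, choose $s$ so that $\Gamma(\nu(s))$ is at most the average of $\Gamma(\nu(x))$ over the block. Since $|dx|=x^2\,d\nu/(A\nu)$, the terms involving $\Gamma$ total at most

$$
\frac{Cy^2}A\int_\pi^\infty\Gamma(\nu)\frac{d\nu}\nu
\le\frac{Cy^2}A\sum_{j\ge1}\frac1{j^3}\int_{-\pi}^{\pi}\min\Big(y^2,\frac{y^4}{t^2}\Big)dt\le\frac{Cy^5}A .
$$

The middle region thus contributes at least $-Cy^5\{1/A+(\log L)/L\}-C/H-Ch$.

Insert the three contributions into (S4.2). For large $K$ we have $1/H+h\le2y^5/L$, so

$$
Z(R_K-1)\ge y^5\Big(c-\frac CA-\frac{C(1+\log L)}L\Big).
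$$

Since $c\le Z\le C$ and $y\ge1/L$, there are constants $A_1$ and $K_1$ such that

$$
R_K-1\ge c(\log K)^{-5}\qquad\text{for all }A\ge A_1,\ K\ge K_1 .
\tag{S4.6}
$$

### S4.3. Completion of the proof

The ratio $\max f_A/\min f_A$ is bounded uniformly in $A$. By (S1.4) and (S4.6), there is a $K_2\ge K_1$, independent of $A\ge A_1$, such that $R_K>1$ and $\mathcal M_K(P)>\mathcal M_\infty$ for all $K\ge K_2$.

For the finitely many $K<K_2$, let $A\to\infty$. By (S4.1), $P$ converges weakly to $U$ and $Q\to\pi^2\gamma^3/3$. Hence

$$
R_K\to\gamma^{-3}>1,\qquad\mathcal G_K(P)-\mathcal G_\infty\to-3\log\gamma>0 .
$$

For ICCC, note that $K^{-1}$ times the maximum of $K$ Langevin densities is at most their equally weighted mixture. By Jensen's inequality, the mean logarithm of that mixture under $U$ is at most $-\log2\pi$. Thus $\mathcal I_K(U)\ge2\log2\pi$, and

$$
\lim_{A\to\infty}\{\mathcal I_K(P)-\mathcal I_\infty\}\ge\log\frac{6}{\pi e\gamma^3}>0 .
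$$

This proves (i) and (ii) for a sufficiently large $A_0$.

Finally, fix $K_0$. By (ii) and $\mathcal M_K(P)\to\mathcal M_\infty$, some $K'>K_0$ satisfies $\mathcal M_{K'}(P)<\min_{K\le K_0}\mathcal M_K(P)$. By (S1.5), the same inequality eventually holds for $P_n$, almost surely. Once $K_n\ge K'$, it forces $\hat K_n>K_0$. This proves (iii). ∎
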